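# Basis Universal Positional Encodings from One Message-Passing Step and Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEARL framework of Kanatsoulis et al. (2025) builds positional encodings (PEs) by running a Graph Neural Network (GNN) on $M$ input signals and pooling the outputs. Its Basis Universality theorem says that every continuous basis invariant function of the eigenvectors can be obtained this way. The proof, however, uses $M=N$ signals on a graph with $N$ nodes, and filters fitted to that graph's spectrum. We show that $M=O(\varepsilon^{-2}\log^7N)$ random signals and one fixed linear message-passing step suffice on every weighted graph. The error for a target function is at most its variation under perturbations of the normalized adjacency matrix of operator norm $\varepsilon$. No assumption is made on degrees, weights, rank or eigengaps. The signals are heavy-tailed, and the proof recovers the graph operator by solving Sylvester equations. The sample size is optimal up to logarithmic factors, even among adaptive encoders that estimate a single eigenvalue. Deterministic encoders need $\Omega(N)$ products with the graph operator already at constant accuracy.

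## 1 Introduction

Positional encodings supply graph transformers and GNNs with information about the place of each node in a graph. Many are functions of the eigenvectors of the normalized Laplacian. Since eigenvectors are defined only up to a change of basis in each eigenspace, the natural targets are the *basis invariant* functions.

Several architectures can represent all continuous functions of this kind. BasisNet (Lim et al., 2023) and SPE (Huang et al., 2024) start from a full eigendecomposition. PEARL (Kanatsoulis et al., 2025) replaces it with message passing: a GNN $\Phi$ processes $M$ signals separately, and a continuous equivariant function $\rho$ combines the results. For fixed $M$ and $\Phi$, the message passing has linear cost.

The universality of PEARL is not proved in this efficient regime. Its proof feeds all $N$ standard basis vectors to $\Phi$, so the cost is at least quadratic. The size-independent sample bound in the same paper concerns the convergence of an empirical mean, and does not say which targets can be represented. Standard compression arguments do not close this gap, since they need the graph operator to be sparse or nearly of low rank. A union of $\sqrt N$ dense weighted clusters of equal size already has degree about $\sqrt N$ and $\sqrt N$ eigenvalues equal to one.

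**Question:** How many samples does basis universality require?

We answer this question up to logarithmic factors. Theorem 3.1 reduces the number of samples from $N$ to $O(\varepsilon^{-2}\log^7N)$. It uses the same parameter-free GNN and the same input distribution for all graphs on $N$ nodes and all targets. For stable targets and fixed accuracy this is an exponential reduction. Theorem 5.1 shows that the factor $\varepsilon^{-2}$ is necessary up to a logarithm, and that the inputs must be random.

As in the original theorem, $\rho$ is an unrestricted continuous equivariant function. Our results concern the number of samples and the amount of message passing. They do not bound the cost of $\rho$.

## 2 Preliminaries

A graph $\mathcal G$ on $N\ge2$ nodes is given by a symmetric matrix $A$ with nonnegative real entries and positive degrees $d=A\mathbf 1$. Self-loops are allowed. Put
$$D=\operatorname{diag}(d),\qquad p_{vu}=A_{vu}/d_v,\qquad S=D^{-1/2}AD^{-1/2}=V\Lambda V^T .$$
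Then $\sum_up_{vu}=1$, $S_{vu}=\sqrt{p_{vu}p_{uv}}$ and $\|S\|=1$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The letter $C$ denotes absolute constants that may change from line to line.

A function $f(V,\Lambda)$ with values in a normed space is *basis invariant* if it does not depend on the orthonormal bases chosen in the eigenspaces. It is then a function of $S$, and we also write $f(S)$. It is *equivariant* if it commutes with node permutations, which act linearly on its values. This covers graph-level, node-level and pair-level targets. Its *modulus of stability* is
$$\omega_f(\varepsilon)=\sup\{\|f(S)-f(S')\|:\ \|S-S'\|\le\varepsilon\},$$
where $S,S'$ range over graphs on $N$ nodes.

PEARL outputs $\rho[\Phi(\mathcal G,q^{(1)}),\dots,\Phi(\mathcal G,q^{(M)})]$ for signals $q^{(m)}\in\mathbb R^N$. The GNN $\Phi$ alternates polynomial filters in a graph shift operator with pointwise maps.

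## 3 Our Work: Basis Universality with Few Samples

### 3.1 One message-passing step is enough

We use a single linear layer with sum aggregation:
$$\Phi(\mathcal G,q)=[\,q,\ Aq\,]\in\mathbb R^{N\times2}.\tag{1}$$
The first signal is always $q^{(1)}=\mathbf 1$, which returns the degrees. Pooling functions are defined on the open set where this output is positive.

**Theorem 3.1 (Basis Universality with Few Samples).** *Let $N\ge2$ and $\varepsilon,\delta\in(0,\frac12]$. There are*
$$M\le\min\{N+1,\ C\varepsilon^{-2}\log^7(N/\delta)\}$$
*random signals, i.i.d. across nodes and with a law depending only on $N,\varepsilon,\delta$, with the following property. For each basis invariant $f$ there is a continuous function $\rho_f$, equivariant whenever $f$ is, such that for every graph $\mathcal G$ on $N$ nodes, with probability at least $1-\delta$,*
$$\big\|\rho_f\big[\Phi(\mathcal G,q^{(1)}),\dots,\Phi(\mathcal G,q^{(M)})\big]-f(V,\Lambda)\big\|\le\omega_f(\varepsilon)$$
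*simultaneously for all $f$.*

The proof is in Appendix E. A $1$-Lipschitz target is thus approximated to error $\varepsilon$. Unlike the filters in the original theorem, neither $\Phi$ nor $\rho_f$ depends on the graph. The original theorem is exact, whereas Theorem 3.1 is approximate. This is unavoidable: by Theorem 5.1, exactness requires $\Omega(N)$ products with $A$.

### 3.2 Outline of the argument

If the inputs are heavy-tailed, the sum received by a node $v$ is often dominated by one neighbor $u$, with probability proportional to $p_{vu}$. A block of $O(\log N)$ signals identifies that neighbor. Each block therefore gives a nearly unbiased estimate of $S$.

Averaging these estimates fails, because all nodes see the same inputs and tend to select the same neighbors. On the complete graph a selected node $u$ contributes a multiple of $\mathbf 1e_u^T$, whose norm is of order $\sqrt N$.

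To overcome this, we split $S$ into $O(\log^2N)$ pieces according to the sizes of $p_{vu}$ and $p_{uv}$. Since $A$ is symmetric, each piece is sampled both by columns and by rows. Half of the blocks estimate the second moments of these two kinds of samples. A Sylvester equation then uses those moments to weight the column and row estimates from the other half. The resulting variance is only logarithmic in $N$.

## 4 Our Work: Cauchy Positional Encoding Network (C-PEARL)

Fix a block width $F$, and let $\mu_F$ be the multivariate Cauchy law of
$$c_F\,g/|g_0|,\qquad g\sim\mathcal N(0,I_F),\quad g_0\sim\mathcal N(0,1),\quad c_F=\sqrt{\pi/2}\,\big/\,\mathbb E|g|,$$
with $g$ and $g_0$ independent. Each node draws $2R$ independent vectors from $\mu_F$, one per *block*. These form a matrix $Q\in\mathbb R^{N\times2RF}$. C-PEARL applies (1) to $\mathbf 1$ and to the columns of $Q$, so $M=1+2RF$. Its outputs determine $Q$, $d$ and $Y=D^{-1}AQ$ continuously.

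### 4.1 Sample Complexity

Call $(\tilde d,\tilde Y)$ *$\eta$-close* to $(d,Y)$ if $\|\log\tilde d-\log d\|_{\max}\le\eta$ and $\|\tilde Y-Y\|_{\max}\le\eta$.

**Theorem 4.1 (Sample Complexity).** *There are absolute constants $C_1,C_2,C_3$ with the following property. For $R\ge2$ and $\delta\in(0,\frac12]$, set*
$$\nu=NR/\delta,\qquad L=\log\nu,\qquad F=\lceil C_1L\rceil,\qquad\eta=\nu^{-C_2}.$$
*There is a continuous equivariant map $\Psi$, with values in the symmetric matrices of norm at most one, such that for every graph, with probability at least $1-\delta$,*
$$\|\Psi(Q,\tilde d,\tilde Y)-S\|\le C_3L^3/\sqrt R$$
*for all $(\tilde d,\tilde Y)$ that are $\eta$-close to $(d,Y)$.*

The proof occupies Appendices B–D.

### 4.2 Expressive Power

**Corollary 4.2 (Spectral Encodings).** *Let $\hat S=\Psi(Q,d,Y)$ and $\varepsilon=C_3L^3/\sqrt R$. On the event of Theorem 4.1:*

1. *all $N$ eigenvalues satisfy $|\lambda_k(\hat S)-\lambda_k(S)|\le\varepsilon$;*
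2. *whenever $\lambda_k>\lambda_{k+1}$, the projectors onto the top $k$ eigenvectors of $\hat S$ and $S$ differ by at most $2\varepsilon/(\lambda_k-\lambda_{k+1})$ in norm;*
3. *every filter $h(x)=\sum_kh_kx^k$ satisfies $\|h(\hat S)-h(S)\|\le\varepsilon\sum_kk|h_k|$.*

These follow from Weyl's inequality, the Davis–Kahan theorem and the bound $\|\hat S^k-S^k\|\le k\varepsilon$. In item 2, $k$ may be far larger than $M$.

### 4.3 Stability

Theorem 4.1 tolerates adversarial errors of inverse polynomial size in the aggregated values. It is enough to keep $O(L)$ binary digits after the point in $Y$ and $\log d$. In particular, the construction does not store a whole neighborhood in the digits of one real number.

### 4.4 Computational complexity

On a graph with edge set $\mathcal E$, message passing takes $O(M(N+|\mathcal E|))$ operations and outputs $2MN$ numbers. Both are nearly linear at fixed accuracy. We have not optimized the constants or the power of the logarithm, and the gain over $M=N$ is asymptotic.

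## 5 Our Work: Lower Bounds for Positional Encoding Networks

A *$T$-product encoder* is given the degrees, requests $T$ products $Ax$, and returns an output. Each request and the output may depend in any measurable way on the earlier answers. This model contains PEARL with any depth, width, nonlinearity and pooling function. It also covers the Laplacian, normalized and random walk operators, since a product with any of them costs one product with $A$. For C-PEARL, $T=M$.

**Theorem 5.1 (Optimality).**

1. *A deterministic encoder that estimates $\lambda_2(S)$ within $\varepsilon$ on every graph has $T\ge(1-2\varepsilon)N-1$.*
2. *There is $c>0$ such that for all $N\ge1/c$ and $0<\varepsilon\le c$ there is an index $m$ with the following property. A randomized encoder that estimates $\lambda_m(S)$ within $\varepsilon$, with probability at least $2/3$ on every graph, has*
$$T\ge c\min\Big\{N,\ \frac{1}{\varepsilon^2\log(1/\varepsilon)}\Big\}.$$

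The proof is in Appendix F. Eigenvalues are basis invariant and have $\omega_f(\varepsilon)\le\varepsilon$. Hence depth, nonlinearity and adaptivity can reduce the number of products in Theorem 3.1 by at most logarithmic factors.

## 6 Related work

The closest work falls into four groups: i) universal spectral encodings (Lim et al., 2023; Huang et al., 2024; Kanatsoulis et al., 2025); ii) GNNs with random inputs (Abboud et al., 2021; Eliasof et al., 2023; Gonon et al., 2026; Nerem et al., 2026); iii) recovery of matrices and graphs from linear measurements (Chen et al., 2022; Jambulapati et al., 2023; Swartworth and Woodruff, 2023); iv) sampling from heavy-tailed sketches (Indyk, 2006; Andoni et al., 2011; Jayaram and Woodruff, 2018). Appendix A gives the comparison and identifies the ideas we borrow.

## 7 Conclusion

One linear message-passing step on polylogarithmically many Cauchy signals determines every stable basis invariant function of every weighted graph. The dependence on the accuracy is optimal up to logarithms, and randomness gives an exponential saving. We leave open the optimal power of $\log N$, and whether a pooling function of nearly linear cost can give the same guarantee for natural targets.

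## A Related Work

**Universal spectral encodings.** The universality proofs for BasisNet, SPE and PEARL pass full $N\times N$ spectral matrices to the final function. We keep the framework of PEARL and pass $2M$ numbers per node.

**GNNs with random inputs.** Abboud et al. (2021) and Gonon et al. (2026) prove universality at a fixed graph size by using random features as node identifiers. They do not give a polylogarithmic bound on the number of products with the graph operator. Eliasof et al. (2023) use propagated random features as PEs, motivated by power iteration. Nerem et al. (2026) show that uniformly Lipschitz random-feature GNNs with mean pooling are not universal across sizes. There is no conflict with Theorem 3.1, where the pooling is general and the error is governed by $\omega_f$.

**Recovery from linear measurements.** Matrix-vector products are known to give low-rank approximations (Halko et al., 2011) and sparse approximations (Amsel et al., 2024; Musco and Ramesh, 2026). Our error measure is the additive spectral error of Jin et al. (2024).

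Jambulapati et al. (2023) recover Laplacians in the stronger multiplicative sense. Their products are chosen adaptively by a global solver, and their bounds depend on the ratio of edge weights. Our products are chosen in advance and computed in one round.

Chen et al. (2022) sparsify weighted graphs using linear measurements that may differ from node to node. In (1), all nodes share the same measurement vectors, which causes the correlations described in Section 3.2. Their Theorem 1.5 shows that a multiplicative spectral sparsifier of some constant accuracy needs $N^{21/20-o(1)}$ such measurements. Computing one from (1) would therefore need $M\ge N^{1/20-o(1)}$.

**Borrowed techniques.** Cauchy sketches are due to Indyk (2006). Sampling a coordinate by heavy-tailed rescaling appears in Andoni et al. (2011), Jayaram and Woodruff (2018) and Swartworth et al. (2025). The series in Appendix B is that of LePage et al. (1981). Regularized Gram matrices are used as in ridge leverage score sampling (Cohen et al., 2017), and our integral estimates are related to the inequality of Bhatia and Davis (1993). The Wishart rank test in Appendix F is from Swartworth and Woodruff (2023), following Braverman et al. (2020); we embed it in a graph. The main new step is Appendix C, which obtains operator-norm accuracy from neighbor samples that are correlated across nodes.

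## B Sampling Neighbors with Cauchy Inputs

Appendices B–D use the parameters of Theorem 4.1. Note that $\nu\ge4R\ge8$.

### B.1 A Poisson representation

For one block, take a Poisson process of points $x=(u,t,z)\in[N]\times(0,\infty)\times\mathbb S^{F-1}$. Its intensity is the product of counting measure, Lebesgue measure and the uniform probability measure. Write $u(x)$ for the node of $x$, and set
$$Q_u=\lim_{\tau\to\infty}\sum_{(u,t,z):\,t\le\tau}z/t .$$
There are finitely many terms with $t\le1$, and the rest form an $L^2$-bounded martingale. So the limit exists almost surely.

Since $\int_0^\infty(1-\cos(\alpha/t))\,dt=\pi|\alpha|/2$ and $\frac\pi2\mathbb E|z_1|=c_F$, the characteristic function of $Q_u$ is $e^{-c_F|\xi|}$. Thus the $Q_u$ are independent with law $\mu_F$. Because $\sum_up_{vu}=1$, each $Y_v=\sum_up_{vu}Q_u$ also has law $\mu_F$, whatever the graph.

Adding a point $(u,t,z)$ adds $(p_{vu}/t)z$ to $Y_v$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) therefore gives, for fixed $u,v$ and measurable $\phi\ge0$,
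$$\mathbb E\sum_{(u,t,z)}\phi(t,z,Y_v)=\int_0^\infty\mathbb E\,\phi\Big(t,z,\ y+\frac{p_{vu}}tz\Big)\,dt.\tag{2}$$
On the right, $y\sim\mu_F$ and $z$ is uniform and independent of $y$.

For now the decoder may use the Poisson points. Appendix D removes this assumption.

### B.2 Detecting a dominant point

Let $\chi$ equal $1$ on $[2,3]$ and $0$ outside $(\frac32,\frac72)$. Let $\kappa$ equal $1$ on $[0,10]$ and $0$ on $[11,\infty)$. Extend both by linear interpolation. Define
$$h(w,z)=\chi(\langle w,z\rangle)\,\kappa\big(|w-\langle w,z\rangle z|\big),\qquad H(s)=\mathbb E\,h(y+sz,z),\qquad\gamma=\int_1^4\frac{H(s)}{s^2}\,ds.$$

**Lemma B.1.** *If $C_1$ is large enough, then $\gamma\ge1/25$, and $\Pr(h(y+sz,z)\ne0)\le\nu^{-13}$ for every $s\notin[1,4]$.*

*Proof.* By the spherical cap bound, the event $|\langle y,z\rangle|\le|y|/50$ fails with probability at most $2e^{-F/5000}\le\nu^{-13}$. Suppose it holds.

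If $h(y+sz,z)\neq0$, the component of $y$ orthogonal to $z$ has norm below $11$. Hence $|y|<12$ and $|\langle y,z\rangle|<\frac14$. Also $s+\langle y,z\rangle\in(\frac32,\frac72)$, so $s\in[1,4]$.

Conversely, $h(y+sz,z)=1$ if $|y|\le10$ and $s\in[\frac94,\frac{11}4]$. We have
$$\Pr(|y|>10)=\Pr(|g_0|<c_F|g|/10)\le\sqrt{2/\pi}\;c_F\,\mathbb E|g|/10=1/10.$$
So $H\ge\frac12$ on that interval, and $\gamma\ge\frac12(\frac49-\frac4{11})>\frac1{25}$. ∎

### B.3 Splitting the graph by scales

Let $J=\lceil\log_2(N^2R)\rceil$, so that $J+1\le2\log_2\nu\le\nu$. For $0\le i\le J$ let
$$\theta_i(t)=\big(1-|\log_2t+i|\big)_+ .$$
The sum of these functions is at most $1$, and equals $1$ on $[2^{-J},1]$. For a point $x=(u,t,z)$ and $0\le i,j\le J$, define $c_x^{ij}\in\mathbb R^N$ by
$$c_x^{ij}[v]=\frac1\gamma\sqrt{\frac{d_v}{d_u}}\ \theta_i(t)\ \theta_j\Big(\frac{td_v}{d_u}\Big)\ h(Y_v,z).\tag{3}$$
Only points with $t\le2$ contribute. One block yields the matrices
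$$X^{ij}=\sum_xc^{ij}_xe_{u(x)}^T,\qquad\Gamma^{ij}=2^{-i}\sum_xc^{ij}_x(c^{ij}_x)^T.\tag{4}$$

The *ideal* versions of these quantities are obtained by multiplying (3) by the indicator of $p_{vu}/t\in[1,4]$. They are used only in the analysis. By (2) and Lemma B.1, the actual and ideal versions agree in all $2R$ blocks, except with probability at most
$$2R\cdot N^2\cdot2\cdot\nu^{-13}\le\nu^{-10}.\tag{5}$$

**Lemma B.2.** *Let $B^{ij}$ be the expectation of the ideal $X^{ij}$. Then $B^{ji}=(B^{ij})^T$ and $\|S-\sum_{i,j}B^{ij}\|\le2/\sqrt R$.*

*Proof.* Apply (2) and substitute $t=p_{vu}/s$. Using $p_{vu}d_v/d_u=p_{uv}$ and $p_{vu}\sqrt{d_v/d_u}=S_{vu}$, we get
$$B^{ij}_{vu}=\frac{S_{vu}}\gamma\int_1^4\theta_i(p_{vu}/s)\,\theta_j(p_{uv}/s)\,\frac{H(s)}{s^2}\,ds ,$$
with $B^{ij}_{vu}=0$ when $A_{vu}=0$. This proves the symmetry.

The sum over $i,j$ lies in $[0,S_{vu}]$, and it equals $S_{vu}$ if $\min(p_{vu},p_{uv})\ge2^{2-J}$. Otherwise $S_{vu}\le2^{1-J/2}\le2/(N\sqrt R)$. The operator norm is at most $N$ times the largest absolute entry. ∎

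## C Combining Correlated Samples

### C.1 The estimator

Set $\lambda=C_0L^2/R$, where $C_0\ge1$ is fixed in Step 2 below. If $\lambda>1$, Theorem 4.1 holds with $\Psi=0$ and $C_3\ge\sqrt{C_0}$. So assume $\lambda\le1$, which implies $R\ge L$.

Let $G^{ij}$ be the average of $\Gamma^{ij}$ over the first $R$ blocks. Let $\bar X^{ij}$ be the average of $X^{ij}$ over the last $R$ blocks. Define $\hat B^{ij}$ as the unique solution of
$$(G^{ij}+\lambda I)\,\hat B^{ij}+\hat B^{ij}\,(G^{ji}+\lambda I)=\bar X^{ij}G^{ji}+G^{ij}(\bar X^{ji})^T.\tag{6}$$
Transposing (6) shows that $\hat B^{ji}=(\hat B^{ij})^T$.

**Proposition C.1.** *For the ideal versions, with probability at least $1-\nu^{-7}$, we have $\|\hat B^{ij}-B^{ij}\|\le CL/\sqrt R$ for all $i,j$.*

### C.2 Concentration inequalities

We use three standard bounds.

**(P)** If the $n_u$ are independent Poisson variables and $0\le w_u\le w$, then
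$$\Pr\Big(\sum_uw_un_u>2\sum_uw_u\mathbb En_u+ws\Big)\le e^{-s}.$$
This follows from the exponential Markov inequality and $e^x-1\le2x$ on $[0,1]$.

**(C)** Consider $R$ i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $\beta$. Their average is $\succeq\frac12I$, except with probability at most $Ne^{-R/(8\beta)}$ (Tropp, 2015, Theorem 5.1.1).

**(B)** Consider $R$ i.i.d. copies of an $N\times N$ matrix $Z$ with $\|Z\|\le\beta$ and $\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\le\sigma^2$. Their average is within $s$ of $\mathbb EZ$, except with probability at most $2N\exp\big(-Rs^2/(2\sigma^2+4\beta s/3)\big)$ (Tropp, 2015, Corollary 6.2.1).

### C.3 Proof of Proposition C.1

Fix $(i,j)$ and put $a=2^{-i}$, $b=2^{-j}$. We drop the superscript $ij$ and write a prime for the superscript $ji$. Let
$$U=G+\lambda I,\qquad U'=G'+\lambda I,\qquad\mathcal T(E)=\int_0^\infty e^{-sU}Ee^{-sU'}ds .$$
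The map $\mathcal T$ is the inverse of $E\mapsto UE+EU'$. Subtracting $UB+BU'$ from both sides of (6) gives
$$\hat B-B=\mathcal T\big((\bar X-B)G'\big)+\mathcal T\big(G(\bar X'^T-B)\big)-2\lambda\,\mathcal T(B).\tag{7}$$
Since $B'=B^T$, the second term is the transpose of the first term for the pair $(j,i)$. It suffices to bound the first and third terms for every ordered pair.

**Step 1: supports.** Let $W_{vu}=1$ if $p_{vu}\ge a/2$ and $p_{uv}\ge b/2$, and let $W_{vu}=0$ otherwise. The row sums of $W$ are at most $2/a$ and its column sums are at most $2/b$. Hence $\|W\|^2\le4/(ab)$.

Suppose the ideal $c_x[v]$ is nonzero, where $x=(u,t,z)$. Then $a/2<t<2a$, $b/2<td_v/d_u<2b$ and $p_{vu}\ge t$. It follows that $W_{vu}=1$ and $d_v/d_u<4b/a$. Therefore
$$0\le c_x[v]\le50\sqrt{b/a}\;W_{v,u(x)}.$$

Let $n_u$ count the points of the block at node $u$ with $t\le2a$. These are independent Poisson variables of mean $2a$. Entrywise,
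$$0\le X\le C\sqrt{b/a}\;W\operatorname{diag}(n),\qquad0\le\Gamma\le Cb\,W\operatorname{diag}(n)W^T.\tag{8}$$
The same bounds hold for $X'$ and $\Gamma'$, with $a,b$ exchanged, $W^T$ in place of $W$, and counts $n'$ of mean $2b$.

Let $w\in\mathbb R^N$. Apply (8) to the absolute values of the entries of $w$, and split the second moment into squared mean and variance. This gives
$$\mathbb E|Xw|^2\le C\frac ba\Big(4a^2\|W\|^2+2a\cdot\frac2b\Big)|w|^2\le C|w|^2.\tag{9}$$

**Step 2: the first $R$ blocks.** Let $\bar n'$ be the average of $n'$ over these blocks. Each entry of $RW^T\bar n'$ is Poisson with mean at most $4R$. By (P) with $s=11L$, all entries of $W^T\bar n'$ are at most $19$, except with probability $\nu^{-10}$. Entrywise we have $0\le G'\le Ca\,W^T\operatorname{diag}(\bar n')W$, so
$$0\le G'_{uu'}\le Ca,\qquad\sum_{u'}G'_{uu'}\le C,\qquad\|G'\|\le C.\tag{10}$$

For a single block, let $\mathcal A_0$ be the event that all entries of $Wn$ are at most $8+11L$. By (P) it fails with probability at most $\nu^{-10}$. On $\mathcal A_0$, the row sums of $\Gamma$ are at most $CL$ by (8), so $\|\Gamma\|\le CL$.

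Put $\Gamma_0=\mathbb E[\Gamma1_{\mathcal A_0}]$, and apply (C) to the first $R$ copies of
$$(\Gamma_0+\lambda I)^{-1/2}(\Gamma1_{\mathcal A_0}+\lambda I)(\Gamma_0+\lambda I)^{-1/2}.$$
These have mean $I$ and norm at most $CL/\lambda$, with $C$ independent of $C_0$. The failure probability is at most $Ne^{-C_0L/(8C)}$. We fix $C_0$ so that this is at most $\nu^{-10}$. Removing the indicators only increases the average, so outside the failure event
$$\Gamma_0\preceq2U.\tag{11}$$
From now on we condition on the first $R$ blocks and assume (10) and (11). Expectations refer to a fresh block.

**Step 3: the regularization term.** Write $B=B_0+B_1$ with $B_0=\mathbb E[X1_{\mathcal A_0}]$. Summing over the points with $t\le2a$, Cauchy–Schwarz gives, for all vectors $y,w$,
$$(y^TB_0w)^2\le\mathbb E\Big[1_{\mathcal A_0}\sum_x(y^Tc_x)^2\Big]\ \mathbb E\sum_xw_{u(x)}^2=\frac{y^T\Gamma_0y}{a}\cdot2a|w|^2 .$$
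Thus $B_0B_0^T\preceq2\Gamma_0$. By (9) and Cauchy–Schwarz, $\|B_1\|\le C\nu^{-5}\le C\sqrt\lambda$. With (11), this yields $BB^T\preceq CU$.

We have $\int_0^\infty Ue^{-2sU}ds=\frac12I$ and $U'\succeq\lambda I$. So for unit vectors $y,w$,
$$|y^T\mathcal T(B)w|^2\le\int_0^\infty|B^Te^{-sU}y|^2ds\int_0^\infty|e^{-sU'}w|^2ds\le C/\lambda .$$
The third term of (7) therefore has norm at most $C\sqrt\lambda\le CL/\sqrt R$.

**Step 4: the first variance.** Let $Z=\mathcal T(XG')$. The first term of (7) is the average of $R$ independent copies of $Z-\mathbb EZ$.

By (10) and (P), all entries of $G'n$ are at most $CaL$, except with probability $\nu^{-10}$. Let $\mathcal A$ be the intersection of this event with $\mathcal A_0$.

Consider the matrix $(G'_{u(x),u(x')})_{x,x'}$, indexed by the points with $t\le2a$. It is symmetric and nonnegative, and its row sums are entries of $G'n$. On $\mathcal A$ its norm is thus at most $CaL$, and
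$$XG'X^T=\sum_{x,x'}c_x\,G'_{u(x),u(x')}\,c_{x'}^T\preceq CaL\sum_xc_xc_x^T=CL\,\Gamma .$$
For a unit vector $w$ we have $\int_0^\infty|G'^{1/2}e^{-sU'}w|^2ds\le\frac12$. By Cauchy–Schwarz,
$$(y^TZw)^2\le\tfrac12\int_0^\infty|G'^{1/2}X^Te^{-sU}y|^2ds .$$
Taking the supremum over $w$ shows that, on $\mathcal A$,
$$ZZ^T\preceq CL\int_0^\infty e^{-sU}\,\Gamma\,e^{-sU}ds .$$
We use this in two ways, first with $\|\Gamma\|\le CL$ and then with $\mathbb E[\Gamma1_{\mathcal A}]\preceq\Gamma_0\preceq2U$:
$$\|Z1_{\mathcal A}\|\le CL/\sqrt\lambda\le C\sqrt R,\qquad\|\mathbb E[ZZ^T1_{\mathcal A}]\|\le CL.\tag{12}$$

**Step 5: the second variance.** Let $|w|=1$. Minkowski's inequality, the bound $\|e^{-sU}\|\le1$ and (9) give
$$(\mathbb E|Zw|^2)^{1/2}\le C\int_0^\infty e^{-\lambda s}\,|G'e^{-sG'}w|\,ds.$$
By Cauchy–Schwarz and the spectral theorem,
$$\mathbb E|Zw|^2\le C\int_0^\infty\frac{e^{-2\lambda s}}{1+s}\,ds\int_0^\infty(1+s)\,|G'e^{-sG'}w|^2ds\le C\Big(1+\log\big(1+\tfrac1\lambda\big)\Big)\Big(\frac{\|G'\|}2+\frac14\Big).$$
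Since $1/\lambda\le R$ and $\|G'\|\le C$, we conclude that
$$\|\mathbb EZ^TZ\|\le CL.\tag{13}$$
By Cauchy–Schwarz, this also gives $\|\mathbb EZ-\mathbb E[Z1_{\mathcal A}]\|\le C\sqrt L\,\nu^{-5}$.

**Step 6: conclusion.** Apply (B) to $Z1_{\mathcal A}$, using (12) and (13). Except with probability $\nu^{-10}$, its average deviates from its mean by at most
$$C\Big(\sqrt{L\cdot L/R}+\sqrt R\cdot L/R\Big)\le CL/\sqrt R.$$
The event $\mathcal A$ holds in each of the last $R$ blocks, except with probability $2R\nu^{-10}$. So the first term of (7) has norm at most $CL/\sqrt R$.

The total failure probability for the pair $(i,j)$ is at most $(2R+3)\nu^{-10}\le\nu^{-9}$. There are at most $\nu^2$ pairs. ∎

## D Proof of Theorem 4.1

Let $\mathcal P$ denote the $2R$ Poisson processes. Let $\hat S(\mathcal P;d,Y)=\sum_{i,j}\hat B^{ij}$, computed from the actual quantities (3). We regard $d$ and $Y$ as free arguments. This matrix is symmetric, continuous in $(d,Y)$, and equivariant under a simultaneous relabeling of $\mathcal P,d,Y$.

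At the true $(d,Y)$, we combine (5), Lemma B.2 and Proposition C.1. Except with probability $\nu^{-7}+\nu^{-10}$,
$$\|\hat S-S\|\le\frac{2+C(J+1)^2L}{\sqrt R}\le\frac{CL^3}{\sqrt R}.\tag{14}$$

**Perturbations.** By (P), the total number of points with $t\le2$ is at most $8NR+10L$, except with probability $\nu^{-10}$. Call $\mathcal P$ *good* if this bound and (14) hold. It is bad with probability at most $\nu^{-6}$.

Each entry (3) is bounded by $C2^{J/2}\le C\nu$. It is also $C\nu\sqrt F$-Lipschitz in $(\log d,Y)$ for the maximum norm. For good $\mathcal P$, the coefficients and the right side of (6) are therefore bounded by $\nu^C$ and are $\nu^C$-Lipschitz.

Suppose $U_kB_k+B_kU_k'=E_k$ with $U_k,U_k'\succeq\lambda I$, for $k=1,2$. The integral formula for the solution gives $\|B_k\|\le\|E_k\|/(2\lambda)$ and
$$\|B_1-B_2\|\le\frac{\|E_1-E_2\|+(\|U_1-U_2\|+\|U_1'-U_2'\|)\,\|B_2\|}{2\lambda}.$$
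As $1/\lambda\le\nu$, the map $\hat S(\mathcal P;\cdot)$ is $\nu^C$-Lipschitz. Choose $C_2$ large enough. Then for good $\mathcal P$, (14) holds with a larger constant at all arguments that are $3\eta$-close to the true ones.

Finally, replace $\hat S$ by $\hat S/\max(1,\|\hat S\|)$. Since $\|S\|=1$, this at most doubles the error. The error is now at most $2$ for every $\mathcal P$.

**Removing the Poisson points.** For each $K$ in the grid $\eta\mathbb Z^{N\times2RF}$, let
$$\pi_K(Q)=\prod_{u,l}\big(1-|Q_{ul}-K_{ul}|/\eta\big)_+ .$$
These functions form a continuous, locally finite partition of unity. Let $\mathcal P^*$ be an independent copy of $\mathcal P$, with input matrix $Q^*$. Define
$$\Psi(Q,\tilde d,\tilde Y)=\sum_K\pi_K(Q)\,\frac{\mathbb E\big[\pi_K(Q^*)\,\hat S(\mathcal P^*;\tilde d,\tilde Y)\big]}{\mathbb E\,\pi_K(Q^*)},$$
where the expectations are over $\mathcal P^*$ alone. The denominators are positive because $\mu_F$ has full support.

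The map $\Psi$ does not depend on the graph. It is continuous by dominated convergence. It is equivariant because the grid and the law of $\mathcal P^*$ are invariant under relabeling. Its values are averages of symmetric matrices of norm at most one.

If $\pi_K(Q)\pi_K(Q^*)>0$, then $\|Q-Q^*\|_{\max}\le2\eta$. The matrix $D^{-1}A$ is row stochastic. So any pair that is $\eta$-close to $(d,D^{-1}AQ)$ is $3\eta$-close to $(d,D^{-1}AQ^*)$. For all such pairs,
$$\|\Psi(Q,\tilde d,\tilde Y)-S\|\le\frac{CL^3}{\sqrt R}+2\beta(Q),\qquad\beta(Q)=\sum_K\pi_K(Q)\,\frac{\mathbb E[\pi_K(Q^*)1_{\mathcal P^*\text{ bad}}]}{\mathbb E\,\pi_K(Q^*)} .$$
Since $Q$ and $Q^*$ have the same law, $\mathbb E\beta(Q)\le\nu^{-6}$. By Markov's inequality, $\beta(Q)\le1/R$ except with probability $R\nu^{-6}\le\delta$. ∎

## E Proof of Theorem 3.1

Put $\varepsilon'=\varepsilon/4$. We first construct a continuous equivariant estimate $\hat S$ with $\|\hat S-S\|\le\varepsilon'$ with probability at least $1-\delta$.

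Suppose $\varepsilon^{-2}<N$. Apply Theorem 4.1 with $R=\lceil C'\varepsilon^{-2}\log^6(N/\delta)\rceil$, where $C'\ge e$. Then $L\le C\log(C')\log(N/\delta)$, so the error is at most $C(\log C')^3\varepsilon/\sqrt{C'}$. This is at most $\varepsilon'$ for a large absolute $C'$. The number of signals is $1+2RF\le C\varepsilon^{-2}\log^7(N/\delta)$.

If this number exceeds $N+1$, or if $\varepsilon^{-2}\ge N$, use instead $\mathbf 1$ and the columns of an $N\times N$ standard Gaussian matrix $Q$. Choose $\tau>0$ with $\Pr(\sigma_{\min}(Q)<\tau)\le\delta$, and set
$$\hat S=\min\{1,\sigma_{\min}(Q)^2/\tau^2\}\;D^{-1/2}(AQ)Q^{-1}D^{-1/2},$$
with $\hat S=0$ for singular $Q$. This map is continuous and equivariant, and it equals $S$ with probability at least $1-\delta$.

Now take a finite $\varepsilon'$-net $\mathcal S$ of the set of normalized adjacency matrices, contained in that set and closed under relabeling. Define
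$$w_E=\big(3\varepsilon'-\|\hat S-E\|\big)_+,\qquad\rho_f=\frac{\sum_{E\in\mathcal S}w_E\,f(E)}{\max\{\varepsilon',\ \sum_{E\in\mathcal S}w_E\}} .$$
This function is continuous, and it is equivariant whenever $f$ is.

Suppose $\|\hat S-S\|\le\varepsilon'$, an event that does not depend on $f$. Some $E\in\mathcal S$ is within $2\varepsilon'$ of $\hat S$, so $\sum_Ew_E\ge\varepsilon'$. Thus $\rho_f$ is a convex combination of values $f(E)$. Every $E$ with positive weight is within $4\varepsilon'=\varepsilon$ of $S$. Hence $\|\rho_f-f(S)\|\le\omega_f(\varepsilon)$. ∎

## F Proof of Theorem 5.1

All graphs in this appendix have unit degrees. So $S=A$, and the degrees carry no information.

### F.1 Deterministic encoders

Run the encoder on $A_0=\mathbf 1\mathbf 1^T/N$, and let $x_1,\dots,x_T$ be its requests. Let $w$ be a vertex of the polytope
$$\{w\in[-1,1]^N:\ w\perp\mathbf 1,x_1,\dots,x_T\}.$$
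At least $N-T-1$ coordinates of $w$ equal $\pm1$.

The matrix $A_1=A_0+ww^T/N$ is nonnegative, has unit degrees, and gives the same answers as $A_0$. But $\lambda_2(A_0)=0$, while $\lambda_2(A_1)=|w|^2/N\ge1-(T+1)/N$. One output must be within $\varepsilon$ of both values, so $1-(T+1)/N\le2\varepsilon$. ∎

### F.2 Randomized encoders

Let $k=\lfloor c_1\min\{N,\varepsilon^{-2}/\log(1/\varepsilon)\}\rfloor$ and $n=4k$, where $c_1\le1/8$ is a small absolute constant fixed below. By taking $c$ small in terms of $c_1$, we may assume that $k$ is large. Let $W=\Xi\,\Xi^T$, where $\Xi$ is an $n\times r$ standard Gaussian matrix and $r\in\{k,k+2\}$.

**Few products do not reveal $r$.** Take an orthonormal basis whose first vector is parallel to the first request. By rotation invariance, in this basis
$$W=\begin{pmatrix}\alpha&\sqrt\alpha\,g^T\\\sqrt\alpha\,g&gg^T+W_1\end{pmatrix}.$$
Here $\alpha\sim\chi^2_r$, $g\sim\mathcal N(0,I_{n-1})$, and $W_1$ is Wishart with parameters $(n-1,r-1)$. The three are independent.

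Reveal $\alpha$ and $g$. Each later product with $W$ can then be simulated by one product with $W_1$. By induction, for $T\le k$ the answers to $T$ requests can be generated from independent variables $\chi^2_r,\dots,\chi^2_{r-T+1}$ and further randomness whose law does not depend on $r$.

The density of $\chi^2_{l+2}$ with respect to $\chi^2_l$ is $x/l$, and its second moment under $\chi^2_l$ is $(l+2)/l$. For $T\le k/100$, the total variation distance between the two cases is therefore at most
$$\frac12\Big(\prod_{l=k-T+1}^k\frac{l+2}l-1\Big)^{1/2}=\frac12\Big(\frac{(k+1)(k+2)}{(k-T+1)(k-T+2)}-1\Big)^{1/2}<0.08.\tag{15}$$

**An eigenvalue of a graph reveals $r$.** For large $k$ and an absolute constant $C_4$, the following hold together with probability at least $0.99$:

- $|W_{uv}|\le C_4\sqrt{k\log k}$ for all $u\ne v$, and $W_{uu}\le2k$ for all $u$. This follows from the scalar Bernstein inequality and a union bound.
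- The $r$ nonzero eigenvalues of $W$ lie in $[k/4,16k]$. Indeed, the singular values of $\Xi$ lie within $\sqrt r+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35).

Put $\beta=1/(4nC_4\sqrt{k\log k})$, and define on $2n$ nodes
$$A=\frac{\mathbf 1\mathbf 1^T}{4n}+\frac14\begin{pmatrix}I&I\\I&I\end{pmatrix}+\beta\begin{pmatrix}W&-W\\-W&W\end{pmatrix}.$$
Add $N-2n$ nodes that carry only a unit self-loop. All row sums equal one, and on the event above $A$ is nonnegative for large $k$. A product with $A$ costs one product with $W$.

On vectors $(x,x)$ and on the added nodes, $A$ has $N-n$ eigenvalues, all at least $\frac12$. On vectors $(x,-x)$ it acts as $2\beta W$, whose norm is at most $32k\beta<\frac12$.

Let $m=N-n+k+1$. If $r=k$, then $\lambda_m(A)=0$. If $r=k+2$, then
$$\lambda_m(A)\ge\frac{\beta k}2=\frac1{32C_4\sqrt{k\log k}}>2\varepsilon.$$
The last inequality holds for small $c_1$, because $k\log k\le2c_1\varepsilon^{-2}$.

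An encoder as in the theorem therefore identifies $r$ with probability at least $0.99\cdot\frac23=0.66$ in each case. This requires total variation distance at least $0.32$. By (15), $T>k/100$, which proves the claim. ∎
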